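# How many channels carry a learned feature? An exact count for two-layer Bayesian ReLU CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite convolutional network (CNN) trained with noisy gradients can reveal its teacher's filter through an outlier in the weight covariance. We ask how many channels produce this outlier. We study the equilibrium posterior of a two-layer CNN with linear or (leaky) ReLU activation, an unpenalized output bias, Gaussian inputs and a single-filter teacher. There are $N$ non-overlapping windows of size $S\asymp N$, and $C$ channels with $S^\gamma\le C\le S^{2-\gamma}$. For training sets of size proportional to $\sqrt{CNS}$, we prove that the posterior is governed by a one-dimensional Lasso whose dictionary contains every Gaussian smoothing of the activation, all at the same price. This problem gives the learning curve, the outlier and a counting law for the aligned channels. For a ReLU student and a mildly smoothed ReLU teacher it has two explicit transitions. As data are added, the number of aligned channels goes from zero to exactly one (both proved for $C=O(S)$), and then to an explicit multiple of $\sqrt{C}$.

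## I. Introduction

Finite networks can learn features, which their Gaussian Process (GP) limits cannot. Naveh and Ringel [1] made this quantitative for a two-layer linear CNN with $C$ channels and $N$ windows of size $S$. Their self consistent equation has a pole, from which they inferred that about $\sqrt{CNS}$ examples suffice, against $NS$ for the GP. They detected the learned filter as an outlier of the covariance matrix $\Sigma_W$ of the hidden weights, which they modelled as a spiked Wishart matrix.

In a spiked Wishart matrix every channel contributes a little to the outlier. For a linear network this is forced by a rotation symmetry among the channels. A ReLU network has no such symmetry, and the same outlier could come from one channel, from all of them, or from any number in between. The spectrum does not say which, although the answer decides whether the feature survives pruning.

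We answer this question for Gaussian inputs, a single-filter teacher, $N\asymp S$, $S^\gamma\le C\le S^{2-\gamma}$, and $n\propto\sqrt{CNS}$ examples. The results are theorems about the exact posterior on a random training set. They use no saddle point or equivalent kernel approximation.

1. We reduce the posterior to a convex problem for a measure on $[-1,1]$, which describes the cosines between the student's filters and the teacher's (§III). It determines the mean predictor, up to an additive constant, and the outlier. Mass $b$ at cosine $0<|\rho|<1$ corresponds to $b(\rho^{-2}-1)\sqrt{CN/S}$ channels.

2. A ReLU student with a ReLU teacher has the same limiting learning curve and outlier as the linear model. Yet for $C=O(S)$, above the learning threshold, exactly one of its channels is aligned with the teacher. That channel alone predicts as well as the whole posterior ensemble (§IV A).

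3. If the teacher's ReLU is smoothed by a Gaussian of standard deviation $0<\tau\le3/4$, there is a second transition. Beyond it the same ReLU student spreads the feature over order $\sqrt C$ channels. We give both thresholds and the prefactor (§IV B).

### A. Additional related work

The theory of [1] was extended to adaptive kernels in [3], and to mixtures of specialized and unspecialized neurons in [4]. The degeneracy of saddles in the mixed phase of [4] is the counterpart of our condition $|\eta|=1$ below. Exact results for linear convolutional networks appear in [8].

Three works are closest to our question.

- Van Meegen and Sompolinsky [5] find, by a mean field theory, analog codes in linear networks, redundant codes in sigmoidal networks and sparse codes in ReLU networks.
- Rubin, Davidovich and Ringel [6] use scaling arguments to predict a number of specialized neurons proportional to the square root of the width for erf networks, and a finite number for ReLU networks.
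- The two-fluid theory [7] describes the condensation of finitely many units out of a renormalized kernel. It predicts that one unit condenses when a ReLU student learns a ReLU teacher.

Condensation and square-root counts have therefore both been predicted before, for different student activations. We prove both, with sharp constants, and show that they occur in one ReLU network as two phases separated by a transition in sample size. In particular, ReLU does not always confine a feature to finitely many units. To our knowledge, this transition and the convex problem behind it are new.

Lasso problems over measures describe weight-decay minimizers of wide networks [9], and we use the usual dual certificate for them [10]. The dictionary below is different, because the posterior supplies smoothing at no cost.

## II. Preliminaries

An input $x=(\tilde x_1,\dots,\tilde x_N)\sim\mathcal N(0,I_{NS})$ consists of $N$ windows in $\mathbb R^S$. The student is

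$$f(x)=\beta+\sum_{c=1}^Cf_c(x),\qquad f_c(x)=\frac1\Lambda\sum_{i=1}^Na_{ic}\,\phi(w_c\cdot\tilde x_i),\qquad \Lambda=\sqrt{CNS}.$$

The activation is $\phi(z)=pz+q|z|$ with $p,q\ge0$, normalized by $\operatorname{Var}\phi(z)=1$ for $z\sim\mathcal N(0,1)$. It is linear for $q=0$ and a multiple of ReLU for $p=q$.

Under the prior $P_0$, the entries of $A=(a_{ic})$ and $W=(w_1,\dots,w_C)$ are independent standard Gaussians. By homogeneity this is the scaling of [1], with $\Sigma_W=WW^{\mathsf T}/C$. We have added a bias $\beta$ with a flat prior.

Fix unit vectors $a^*\in\mathbb R^N$ and $w^*\in\mathbb R^S$. A *profile* is a Lipschitz function $\chi$ with $\mathbb E\chi(z)=0$. We write $(\chi,\chi')=\mathbb E\chi(z)\chi'(z)$ and

$$g_\chi(x)=\sum_ia_i^*\,\chi(w^*\cdot\tilde x_i).$$

The teacher is $g=g_h$ for a fixed profile $h$. Given independent inputs $x_1,\dots,x_n$, the posterior is proportional to

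$$P_0(dA,dW)\,d\beta\;\exp\Big(-\frac1{2\sigma^2}\sum_{\mu=1}^n\big(g(x_\mu)-f(x_\mu)\big)^2\Big).$$

This is the equilibrium law of Langevin training with weight decay [2]. Posterior averages are written $\langle\cdot\rangle$. Test errors are measured modulo constants, so $\|F\|^2=\operatorname{Var}_xF(x)$.

Throughout, $\sigma,\nu,\gamma>0$ are fixed, $S\to\infty$, and

$$N\asymp S,\qquad S^\gamma\le C\le S^{2-\gamma},\qquad n=\lfloor\nu(1+\sigma^2)\Lambda\rfloor. \tag{1}$$

Thus $n$ is much smaller than the input dimension $NS$. Limits are in probability, over the training set and a draw from the posterior.

## III. A convex problem for the posterior

Split each filter as $w_c=\xi_cw^*+v_c$ with $v_c\perp w^*$, and let $\rho_c=\xi_c/|w_c|$ be its cosine with the teacher. Our order parameter is the measure

$$\omega_W=\frac1\Lambda\sum_c\xi_c^2\,\delta_{\rho_c}.$$

Its total mass is $(C/\Lambda)\,w^{*\mathsf T}\Sigma_Ww^*$. It therefore resolves the order parameter of [1] according to the alignment of the channels.

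Expand $\phi-\mathbb E\phi=\sum_{j\ge1}\phi_j\mathrm{he}_j$ in orthonormal Hermite polynomials, and define

$$\psi_\rho=\sum_{j\ge1}\phi_j\rho^{j-1}\mathrm{he}_j,\qquad -1\le\rho\le1 .$$

For $\rho>0$ this is a smoothed activation:

$$\psi_\rho(z)=\mathbb E_{\zeta\sim\mathcal N(0,1)}\,\phi(z+\tau\zeta)-\text{const},\qquad \tau=\sqrt{1-\rho^2}/\rho .$$

Also $\psi_0(z)=pz$ and $\psi_{-\rho}(z)=-\psi_\rho(-z)$. These profiles are uniformly Lipschitz and depend continuously on $\rho$ in $L^2$. By homogeneity,

$$\mathbb E\big[\phi(w\cdot\tilde x)\,\big|\,w^*\cdot\tilde x=z\big]=\xi\,\psi_\rho(z)+\text{const}. \tag{2}$$

Equation (2) suggests the answer. A channel with readout $\alpha a^*$ adds $\alpha\xi\psi_\rho/\Lambda$ to the learned profile, at a prior cost $(\alpha^2+\xi^2)/2\ge|\alpha\xi|$. The transverse part $v$, which does the smoothing, has length about $\sqrt S$ under the prior and costs nothing. This leads to a problem over signed measures $m$ on $[-1,1]$:

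$$\boxed{\ \min_m\ \frac\nu2\Big\|h-\int\psi_\rho\,m(d\rho)\Big\|^2+|m|([-1,1])\ } \tag{3}$$

Minimizers exist by weak compactness. By strict convexity they share the profile $h^\circ=\int\psi_\rho\,dm$, and hence the mass $b=|m|([-1,1])$. Put

$$r=h-h^\circ,\qquad \eta(\rho)=\nu\,(r,\psi_\rho).$$

A measure $m$ is optimal exactly when the function $\eta$ formed from its residual satisfies $|\eta|\le1$ and $m=\eta|m|$. The set of total variation measures of minimizers is therefore

$$\mathcal M=\Big\{\omega\ge0:\ \int(1-\eta^2)\,d\omega=0,\ \ \int\eta(\rho)\psi_\rho\,d\omega=h^\circ\Big\}. \tag{4}$$

**Theorem 1.** *Assume (1).*

*(a) The bounded-Lipschitz distance from $\omega_W$ to $\mathcal M$ tends to $0$.*

*(b) On test points, $\|\langle f\rangle-g_{h^\circ}\|\to0$ and $\big\langle\|f-\langle f\rangle\|^2\big\rangle\to1$. On the training set,*
$$\frac1n\sum_\mu\Big(g(x_\mu)-\langle f(x_\mu)\rangle-\frac{\sigma^2}{1+\sigma^2}\,g_r(x_\mu)\Big)^2\to0 .$$

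*(c) $\big\|\sqrt{C/(NS)}\,\Sigma_W-b\,w^*w^{*\mathsf T}\big\|_{\rm op}\to0$.*

*(d) For every continuous $F$ on $[-1,1]$ that vanishes near $0$,*
$$\boxed{\ \sqrt{\frac S{CN}}\sum_cF(\rho_c)-\int F(\rho)\,\frac{1-\rho^2}{\rho^2}\,\omega_W(d\rho)\to0\ }$$

Part (b) has the form of the shifted-target equations of [1]. The target shift is $g_{h^\circ}$, and the GP part only raises the noise level from $\sigma^2$ to $1+\sigma^2$.

The weight in (d) vanishes at $\rho=1$, so mass located there needs a finer count. Fix $\rho_0\in(0,1)$, and call channel $c$ *aligned* if $|\rho_c|\ge\rho_0$.

**Theorem 2.** *Assume (1) and $C=O(S)$.*

*(a) If $\max|\eta|<1$, then with probability tending to one no channel is aligned.*

*(b) Suppose that $b>0$, $\eta(1)=1$, $\eta'(1)>0$, and $|\eta|<1$ on $[-1,1)$. Then with probability tending to one exactly one channel $c$ is aligned. It satisfies $\rho_c\to1$, $\xi_c^2/\Lambda\to b$ and $\|f_c-g_{h^\circ}\|\to0$.*

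In case (b), a sampled network has mean test error $\|r\|^2+1+o(1)$. Deleting all its channels except the aligned one lowers the error to $\|r\|^2+o(1)$, which is the error of the ensemble average.

Theorem 1 is proved in Apps. A and B, and Theorem 2 in App. C.

## IV. Two teachers

Both examples are solved in App. D. They use the identity $(\psi_\rho,\psi_{\rho'})=k(\rho\rho')$, where

$$k(s)=p^2+\frac{2q^2}\pi\int_0^s\frac{dy}{1+\sqrt{1-y^2}},\qquad k(1)=1. \tag{5}$$

### A. A teacher with the student's activation

**Corollary 3.** *Assume (1) and let $h=\phi-\mathbb E\phi$. Then $\|\langle f\rangle-(1-\alpha)g\|\to0$ and $b=1-\alpha$, where $\alpha=\min(1,1/\nu)$.*

- *If $\phi$ is linear, then $\max_c\xi_c^2/\sum_c\xi_c^2=O(\log C/C)$.*
- *If $p,q>0$ and $C=O(S)$, then no channel is aligned for $\nu<1$, and exactly one is aligned for $\nu>1$.*

Learning thus begins at $n=(1+\sigma^2)\sqrt{CNS}$. Above this point the training discrepancy is asymptotically $(\sigma^2\sqrt{CNS}/n)\,g$. The coefficient is the position of the pole in [1], which was used there as an upper bound for the linear model. That bound is attained, and it is attained by ReLU networks as well.

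### B. A smoothed teacher and a second transition

Let $p,q>0$ and $h=\psi_{\rho_*}$ with $4/5\le\rho_*<1$. This is the student's activation smoothed with standard deviation $\tau\in(0,3/4]$. Define

$$\nu_1=\frac1{k(\rho_*)},\qquad \nu_2=\Big(k(\rho_*)-\frac{\rho_*}{1+\sqrt{1-\rho_*^2}}\Big)^{-1}.$$

**Theorem 4.** *Assume (1) and $\rho_0\le\rho_*$. For this teacher $\nu_1<\nu_2<\infty$, and the following hold with probability tending to one.*

*(i) If $\nu<\nu_1$, then $h^\circ=0$. For $C=O(S)$, no channel is aligned.*

*(ii) If $\nu_1<\nu<\nu_2$, then $h^\circ=(k(\rho_*)-1/\nu)\,\psi_1$. For $C=O(S)$, exactly one channel is aligned.*

*(iii) If $\nu>\nu_2$, then $h^\circ=b\,\psi_{\bar\rho}$, where $(b,\bar\rho)$ is the unique solution with $\rho_*<\bar\rho<1$ of*
$$b=\frac{\rho_*\big(1+\sqrt{1-\bar\rho^4}\big)}{\bar\rho\,\big(1+\sqrt{1-\rho_*^2\bar\rho^2}\big)},\qquad \frac1\nu=k(\rho_*\bar\rho)-b\,k(\bar\rho^2). \tag{6}$$
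*The number of aligned channels is*
$$\boxed{\ (1+o(1))\ b\ \frac{1-\bar\rho^2}{\bar\rho^2}\ \sqrt{\frac{CN}S}\ }$$
*The prefactor $b(1-\bar\rho^2)/\bar\rho^2$ tends to $\tau^2$ as $\nu\to\infty$.*

For ReLU and $\tau=3/4$, the thresholds are $\nu_1\approx1.07$ and $\nu_2\approx2.31$. Between them the student approximates the smooth teacher by a single sharp ReLU. Beyond $\nu_2$ the data resolve the rounded corner. The student then reproduces it by averaging many copies of the filter, each blurred by its own transverse noise.

## V. Discussion

In the regime (1), the number of channels that carry a feature depends on the teacher's smoothness and on the sample size, as well as on the student's activation. The limiting learning curve and outlier do not determine it. In Corollary 3 they coincide for a feature shared by all channels and a feature held by one.

The results concern equilibrium and say nothing about the time needed to reach it. Theorem 1(c) describes $\Sigma_W$ at the scale $\sqrt{NS/C}$, at which predictions change, and does not exclude weaker outliers below the learning threshold. For $C\gg S$ we do not prove the exact counts of Theorem 2; App. C then gives only the upper bound $(C/S)(\log S)^{O(1)}$. Teachers with several filters and deeper students remain open.

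## Appendix A: Estimates on the training set

### 1. Notation and exact identities

The letter $L$ denotes constants independent of $S$. We write $X\lesssim Y$ for $|X|\le LY$. We write $X\prec Y$, or $X=O_\prec(Y)$, for $|X|\le Y(\log S)^L$. "For typical data" means on an event whose probability tends to one. Put

$$\epsilon=\sqrt{S/n}\asymp C^{-1/4},\qquad \ell=S+C.$$

By (1), both $\epsilon$ and $\ell/n$ are bounded by negative powers of $S$. We use the Bernstein, Efron–Stein and Gaussian Poincaré inequalities in their standard forms [12].

For a function $F$, let $[F]\in\mathbb R^n$ list its training values minus their average. Let $y=[g]$, and let $\Phi(w)$ be the $n\times N$ matrix with columns $[\phi(w\cdot\tilde x_i)]$. Set

$$K_W=\Lambda^{-2}\sum_c\Phi(w_c)\Phi(w_c)^{\mathsf T},\qquad \tilde K_W=\sigma^2I+K_W,\qquad t_W=\tilde K_W^{-1}y .$$

Integrating out $\beta$ and $A$ shows that the posterior of $W$ is proportional to $e^{-\mathcal H/2}P_0(dW)$, where

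$$\mathcal H=y^{\mathsf T}\tilde K_W^{-1}y+D(W),\qquad D(W)=\log\det(I+\sigma^{-2}K_W).$$

In terms of the nuclear norm, $|D(W)-D(W')|\le\sigma^{-2}\|K_W-K_{W'}\|_*$.

Given $W$, the matrix $A$ is Gaussian. Its columns have means $\bar a_c=\Phi(w_c)^{\mathsf T}t_W/\Lambda$. Its covariance is $I-B$, with $0\preceq B\preceq I$ and $\operatorname{rank}B\le n$. The mean training discrepancy is $\sigma^2t_W$.

Fix a finite set $\mathcal X$ of profiles containing $r$. For a profile $\chi$ let $t_\chi=(\nu\Lambda/n)[g_\chi]$ and $\eta_\chi(\rho)=\nu(\chi,\psi_\rho)$, and define $e_\chi$ by

$$\Phi(w)^{\mathsf T}t_\chi/\Lambda=\xi\,\eta_\chi(\rho)\,a^*+e_\chi(w). \tag{A1}$$

By (2), the $i$th entry of $e_\chi(w)$ is $\nu$ times the difference between the empirical and true covariances of $g_\chi$ and $\phi(w\cdot\tilde x_i)$. We drop the subscript when $\chi=r$. Completing the square gives

$$y^{\mathsf T}\tilde K_W^{-1}y=2y\cdot t-t^{\mathsf T}\tilde K_Wt+R(W), \tag{A2}$$

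where

$$R(W)=|\tilde K_W^{-1/2}(y-\tilde K_Wt)|^2=(t_W-t)^{\mathsf T}\tilde K_W(t_W-t).$$

Let $\Gamma_W$ be the covariance matrix of $(\phi(w_c\cdot\tilde x))_c$. The network $f_{A,W}$ with weights $A,W$ has $\|f_{A,W}\|^2=\Lambda^{-2}\operatorname{tr}(A\Gamma_WA^{\mathsf T})$. The normalization, the Poincaré inequality and the Lipschitz property of $\phi$ give, in turn,

$$\operatorname{tr}\Gamma_W=\|W\|_F^2,\qquad \|\Gamma_W\|_{\rm op}\lesssim\|W\|_{\rm op}^2,\qquad \Gamma_W\preceq2\Gamma_{W'}+\Gamma', \tag{A3}$$

where $\Gamma'\succeq0$ and $\operatorname{tr}\Gamma'\lesssim\|W-W'\|_F^2$.

Write $\vec\xi=(\xi_c)$ and $V=(v_c)$. Let $f^{\rm sig}_W$ be the network with readouts $a_c=\xi_c\eta(\rho_c)a^*$, and let $h_W=\int\eta\psi_\rho\,d\omega_W$. By (2), averaging $f_W^{\rm sig}$ over the input components orthogonal to $w^*$ gives $g_{h_W}$ plus a constant. The Poincaré inequality in those components yields

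$$\|f_W^{\rm sig}-g_{h_W}\|\lesssim\|V\|_{\rm op}\,|\vec\xi|/\Lambda. \tag{A4}$$

### 2. Bounds that hold for every filter

**Lemma 5.** *For typical data, all $\chi\in\mathcal X$ and all $|w|,|w'|\le S^2$,*
$$n^{-1/2}\|\Phi(w)-\Phi(w')\|_{\rm op}+\epsilon^{-1}|e_\chi(w)-e_\chi(w')|\prec|w-w'|+S^{-10}, \tag{A5}$$
*and $a^*\cdot e_\chi(\pm w^*)\prec n^{-1/2}$. Moreover, there are linear maps $\Phi^{\rm lin}$ and $e^{\rm lin}$, of norms $O_\prec(\sqrt n)$ and $O_\prec(\epsilon)$, such that for $\xi\ge1$*
$$\mathrm{rem}(w):=\frac{\|\Phi(w)-\Phi^{\rm lin}(w)\|_{\rm op}}{\sqrt n}+\frac{|e(w)-e^{\rm lin}(w)|}{\epsilon}\prec|v|\Big(\frac{|v|}\xi+\epsilon\Big)^{1/4}+S^{-10}. \tag{A6}$$

*Proof.* Suppose a function $\zeta$ satisfies $|\zeta(\tilde x)|\lesssim|u\cdot\tilde x|$ and $\mathbb E\zeta^2\lesssim\theta|u|^2$, for a vector $u$ and some $\theta\le1$. For a unit vector $a$ put $Y=\sum_ia_i(\zeta(\tilde x_i)-\mathbb E\zeta)$.

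Then $Y$ has sub-Gaussian norm $O(|u|)$ and variance $O(\theta|u|^2)$, while $g_\chi$ has sub-Gaussian norm $O(1)$. For $j\ge2$, Cauchy–Schwarz gives

$$\mathbb E|g_\chi Y|^j\le\|Y\|_{L^2}\,\|g_\chi^jY^{j-1}\|_{L^2}\le\sqrt\theta\;j!\,(L|u|)^j.$$

By Bernstein's inequality, outside probability $Le^{-S\log^2S}$,

$$\frac1n\sum_\mu Y(x_\mu)^2\prec(\theta+\epsilon)|u|^2,\qquad \frac1n\sum_\mu(g_\chi Y)(x_\mu)-\mathbb Eg_\chi Y\prec\epsilon(\theta^{1/4}+\epsilon)|u|.$$

The second bound also holds with $1$ in place of $g_\chi$, which accounts for the empirical centering. We apply these bounds to three functions.

- Take $\zeta=\phi(w\cdot\tilde x)-\phi(w'\cdot\tilde x)$, with $u=w-w'$ and $\theta=1$.
- Take $\zeta=\phi'(w^*\cdot\tilde x)\,w\cdot\tilde x$, with $u=w$ and $\theta=1$. Substituting this function for $\phi(w\cdot\tilde x)$ defines $\Phi^{\rm lin}$ and $e^{\rm lin}$.
- Take $\zeta=\phi(w\cdot\tilde x)-\phi'(w^*\cdot\tilde x)\,w\cdot\tilde x$. For $\xi>0$ it is bounded by $2q|v\cdot\tilde x|$, and it vanishes unless $\xi|w^*\cdot\tilde x|\le|v\cdot\tilde x|$. So we may use $u=v$ and $\theta=\min(1,|v|/\xi)$.

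Take a union bound over a $\frac12$-net for $a$ and $S^{-100}$-nets for $w,w'$. Together these have $e^{O(S\log S)}$ points. Typically every window has norm at most $S$, and then moving off the nets costs less than $S^{-10}$. The bound on $a^*\cdot e_\chi(\pm w^*)$ is Chebyshev's inequality. ∎

The terms $S^{-10}$ are dominated by other errors wherever they occur, and we omit them. By homogeneity, $\|\Phi(w)\|_{\rm op}\prec\sqrt n|w|$ for every $w$. Since $\Phi(w)$ has rank at most $N$,

$$\text{adding a channel }w\text{ increases }D\text{ by an amount between }0\text{ and }O_\prec(\epsilon^2|w|^2). \tag{A7}$$

### 3. A reference set for the transverse weights

Call $V$ *regular* if

$$\max_c\big||v_c|-\sqrt S\big|\le\log S,\qquad\|V\|^2_{\rm op}\le4\ell,\qquad\big|\|V\|_F^2-CS\big|\le C+\sqrt{CS}\log S.$$

Under $P_0$ this has probability tending to one. Let $E_\chi(V)$ be the $N\times C$ matrix with columns $e_\chi(v_c)$.

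**Lemma 6.** *For typical data there are a number $D_0$ and a compact set $\mathcal V$ of regular matrices, with $P_0(\mathcal V)\ge3/4$, such that for $V\in\mathcal V$ and $\chi\in\mathcal X$,*
$$|K_Vt_\chi-t_\chi|^2+\big|t_\chi^{\mathsf T}K_Vt_\chi-|t_\chi|^2\big|+\|E_\chi\|_{\rm op}^2+|D(V)-D_0|\prec\ell,\qquad|E_\chi^{\mathsf T}a^*|^2\prec\epsilon^2C.$$

*Proof.* By (A7) and Efron–Stein, $\operatorname{Var}_{P_0}D(V)\prec C\epsilon^4S^2\asymp S^2$. Take $D_0$ to be the mean of $D(V)$.

For the other bounds, fix a regular $V$, average over the data, and write $t$ for $t_\chi$. The vectors

$$X_\mu=\Lambda^{-1}\big(\phi(v_c\cdot\tilde x_{\mu i})-\mathbb E\phi(v_c\cdot\tilde x)\big)_{i,c}$$

are i.i.d. and centered. They are independent of $t$, because $v_c\perp w^*$. Their covariance is $\mathcal K=\Lambda^{-2}I_N\otimes\Gamma_V$. By (A3),

$$\operatorname{tr}\mathcal K=1+O(\ell/n),\qquad\operatorname{tr}\mathcal K^2\lesssim\ell/n^2.$$

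Independence of the windows gives $\operatorname{Var}|X_\mu|^2\lesssim1/N$.

The matrix $K_V$ is the centered Gram matrix of the $X_\mu$, and $t$ is centered. Hence

$$\mathbb E|K_Vt-t|^2\le\mathbb E|t|^2\,\big(\mathbb E(|X_1|^2-1)^2+n\operatorname{tr}\mathcal K^2\big)\lesssim\ell,$$

$$\mathbb E\big(t^{\mathsf T}K_Vt-|t|^2\big)^2\le\mathbb E|t|^4\big((\operatorname{tr}\mathcal K-1)^2+2\operatorname{tr}\mathcal K^2\big)+\operatorname{Var}|X_1|^2\;\mathbb E\sum_\mu t_\mu^4\lesssim\ell^2.$$

Next, $E_\chi=\sum_\mu t_\mu X_\mu$. Given $t$, its rows are i.i.d. and centered, with covariance $|t|^2\Gamma_V/\Lambda^2$. Its entries have sub-Gaussian norm $O(|t|\sqrt S/\Lambda)$. Therefore $\mathbb E|E_\chi^{\mathsf T}a^*|^2\lesssim CS/n=\epsilon^2C$, and

$$\mathbb E\|E_\chi\|_{\rm op}^4\le\mathbb E\|E_\chi E_\chi^{\mathsf T}\|_F^2\lesssim N(CS/n)^2+N^2\ell\,CS/n^2\lesssim\ell^2.$$

Markov's inequality and Fubini's theorem complete the proof. ∎

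For any $V$, let $V^\circ$ be a nearest point of $\mathcal V$ in Frobenius norm. Put $\Delta_c=|v_c-v_c^\circ|$ and $\Delta^2=\sum_c\Delta_c^2$. The Gaussian concentration inequality of [11] states that

$$\int e^{\Delta^2/4}\,dP_0\le1/P_0(\mathcal V)\le2. \tag{A8}$$

## Appendix B: Proof of Theorem 1

### 1. The effective action

We have $\mathcal H\ge0$, and for typical data $\int\mathcal H\,dP_0\le\sigma^{-2}\big(|y|^2+\int\operatorname{tr}K_W\,dP_0\big)\lesssim n$. By Jensen's inequality, the posterior density of $W$ relative to $P_0$ is at most $e^{Ln}$. Together with (A8), this shows that

$$\Omega=\{W:\ |\vec\xi|^2+\Delta^2\le L_0n\}$$

has posterior probability at least $1-e^{-n}$. Here $L_0$ is a large constant that does not depend on $\mathcal X$. Put $M^2=\sum_c\min(\xi_c^2,S)$.

**Lemma 7.** *For typical data, $W\in\Omega$ and $\chi\in\mathcal X$,*
$$\Big|t_\chi^{\mathsf T}K_Wt_\chi-|t_\chi|^2-\sum_c\xi_c^2\eta_\chi(\rho_c)^2\Big|+|D(W)-D_0|\prec\ell+\sqrt S\,(M+\Delta).$$

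*Proof.* By (A1),

$$t_\chi^{\mathsf T}K_Wt_\chi=\sum_c\xi_c^2\eta_\chi(\rho_c)^2+2\sum_c\xi_c\eta_\chi(\rho_c)\,a^*\!\cdot e_\chi(w_c)+\sum_c|e_\chi(w_c)|^2.$$

Let $d_c=|w_c-v_c^\circ|\le|\xi_c|+\Delta_c$. Since $|\xi_c|\le\min(|\xi_c|,\sqrt S)+\xi_c^2/\sqrt S$, we have

$$\sum_cd_c\lesssim\sqrt C(M+\Delta)+n/\sqrt S,\qquad\sum_cd_c^2\lesssim n.$$

By (A5), replacing $W$ by $V^\circ$ changes each of $\sum_c|e_\chi(w_c)|^2$ and $D(W)$ by

$$O_\prec\Big(\epsilon^2\sum_cd_c(\sqrt S+d_c)\Big)=O_\prec\big(S+\sqrt S(M+\Delta)\big).$$

For $D$ this uses the nuclear norm bound and $Nn/\Lambda^2\asymp\epsilon^2$. At $V^\circ$ the two quantities are $t_\chi^{\mathsf T}K_{V^\circ}t_\chi$ and $D(V^\circ)$, which Lemma 6 controls.

For the cross term, compare $w_c$ with $v_c^\circ$ if $|\xi_c|\le\sqrt S$, and with $\xi_cw^*$ otherwise. Lemma 5 gives

$$|a^*\!\cdot e_\chi(w_c)|\prec|a^*\!\cdot e_\chi(v_c^\circ)|+\epsilon\big(\min(|\xi_c|,\sqrt S)+\Delta_c\big)+|\xi_c|/\sqrt n.$$

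The Euclidean norm over $c$ of the right side is $O_\prec\big(\epsilon(\sqrt C+M+\Delta)+1\big)$. Cauchy–Schwarz and $|\vec\xi|\lesssim\sqrt n$ finish the proof. ∎

Define $U(w)=\xi^2(1-\eta(\rho)^2)\ge0$ and $\mathcal U=\sum_cU(w_c)$. By (A2) and Lemma 7, on $\Omega$,

$$\mathcal H=\text{const}-|\vec\xi|^2+\mathcal U+R+\mathrm{Err},\qquad\mathrm{Err}\prec\ell+\sqrt S(M+\Delta).$$

The term $-|\vec\xi|^2$ cancels the Gaussian prior of $\vec\xi$. On $\Omega$ the posterior is therefore proportional to

$$e^{-(\mathcal U+R+\mathrm{Err})/2}\;d\vec\xi\;P_0(dV). \tag{B1}$$

### 2. Concentration

Let $\mathcal E=\mathcal U+R+\Delta^2$. Call $\eta$ *nondegenerate* if it satisfies the hypothesis of Theorem 2(a) or 2(b).

Let $r_j$ be the Hermite coefficients of $r$. Since $r$ and $\phi$ are Lipschitz, $\sum_jj|r_j\phi_j|<\infty$, and so $\eta\in C^1[-1,1]$. In the nondegenerate case it follows that

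$$U(w)\gtrsim\xi^2(1-\rho)\ge\tfrac12\rho^2|v|^2\ge\tfrac14\min(\xi^2,|v|^2). \tag{B2}$$

**Proposition 8.** *There is a deterministic $\Theta=o(n)$ such that, for typical data, the event $\{W\in\Omega,\ \mathcal E\le\Theta\}$ has posterior probability at least $1-e^{-S}$. If $\eta$ is nondegenerate, one can take $\Theta\prec\ell$.*

*Proof.* In this proof, *small* means $o(n)$ in general and $O_\prec(\ell)$ in the nondegenerate case.

*The error term.* In general, $\mathrm{Err}\prec\ell+\sqrt{nS}$ is small. In the nondegenerate case, (B2) and $|v_c^\circ|\ge\sqrt S/2$ give $M^2\lesssim\mathcal U+\Delta^2$. In both cases there is thus a small $\Theta_1$ with

$$|\mathrm{Err}|\le\Theta_1+\mathcal E/4\quad\text{on }\Omega.$$

*A trial configuration.* We choose a deterministic $\vec\xi^{\,\circ}$, with $|\vec\xi^{\,\circ}|^2\le b\Lambda$ and $O_\prec(n/S)$ nonzero entries. We require that, for $W=w^*\vec\xi^{\,\circ\mathsf T}+V$,

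$$\mathcal U(W)+n\,\|f^{\rm sig}_W-g_{h^\circ}\|^2\ \text{ is small, uniformly over regular }V. \tag{B3}$$

In the nondegenerate case $h^\circ=b\psi_1$, and we take $\vec\xi^{\,\circ}=(\sqrt{b\Lambda},0,\dots,0)$. If $b=0$, the expression in (B3) vanishes. If $b>0$, then $|v_1|/\xi_1\lesssim\epsilon$ and $1-\rho_1\lesssim\epsilon^2$, so it is $O(S)$.

In general, consider a finite sum $\omega=\sum_jb_j\delta_{s_j}$ of mass $b$, with $0<|s_j|<1$. For each $j$, give the overlap $s_j\sqrt{S/(1-s_j^2)}$ to

$$\big\lfloor b_j\Lambda(1-s_j^2)/(Ss_j^2)\big\rfloor$$

channels, and give overlap $0$ to the rest. Then $\omega_W\to\omega$ uniformly over regular $V$. Now let $\omega$ approach an element of $\mathcal M$ sufficiently slowly as $S\to\infty$. Equations (4) and (A4) give (B3).

Since $\mathbb E|[F]|^2\le n\|F\|^2$, Markov's inequality and Fubini's theorem apply to (B3). For typical data, $|[f_W^{\rm sig}-g_{h^\circ}]|^2$ is therefore small for all $V$ in a set $\mathcal V'\subset\mathcal V$ with $P_0(\mathcal V')\ge1/2$.

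The channels with $\xi_c^\circ\ne0$ have $\sum|w_c|^2\prec n$. By (A1) and (A5),

$$K_Wt=K_Vt+[f_W^{\rm sig}]+\frac1\Lambda\sum_{c:\,\xi^\circ_c\ne0}\big(\Phi(w_c)e(w_c)-\Phi(v_c)e(v_c)\big)=K_Vt+[f^{\rm sig}_W]+O_\prec(\sqrt S).$$

Also $(1+\sigma^2)t=(1+O(1/n))[g_r]$. Lemma 6 now gives

$$y-\tilde K_Wt=[g_{h^\circ}-f_W^{\rm sig}]+O_\prec(\sqrt\ell).$$

Hence $R$ is small for $V\in\mathcal V'$. Moving each $\xi_c$ by at most $S^{-10}$ changes $\mathcal U$ and $K_Wt$ by $o(1)$. After enlarging $\Theta_1$, we thus have $\mathcal E\le\Theta_1$ on a subset of $\Omega$ whose $d\vec\xi\,P_0(dV)$-measure is at least $\frac12S^{-10C}$.

*Comparison.* The total mass of (B1) is consequently at least $\frac12S^{-10C}e^{-2\Theta_1}$. On $\Omega$,

$$\mathcal E/8-(\mathcal U+R+\mathrm{Err})/2\le\Theta_1/2+\Delta^2/4,$$

and $\vec\xi$ ranges over a volume at most $(2\sqrt{L_0n})^C$. By (A8),

$$\langle e^{\mathcal E/8}\,1_\Omega\rangle\le e^{3\Theta_1+O(C\log S)}.$$

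Markov's inequality proves the proposition. ∎

### 3. The four statements

We work on the event of Proposition 8. There $\|V\|_{\rm op}\le2\sqrt\ell+\Delta=o(\sqrt n)$ and $\|W\|_{\rm op}^2\lesssim n$.

**(a)** Let $\chi$ be a profile, and include $\chi$ and $r\pm\chi$ in $\mathcal X$. Lemma 7, polarization and the law of large numbers give

$$t_\chi^{\mathsf T}(y-\tilde K_Wt)=\nu\Lambda\big((\chi,h)-(\chi,r)-(\chi,h_W)\big)+o(n).$$

The left side is at most $(R\;t_\chi^{\mathsf T}\tilde K_Wt_\chi)^{1/2}=o(n)$ in absolute value. Hence $(\chi,h^\circ-h_W)=o(1)$. Moreover, $\int(1-\eta^2)\,d\omega_W=\mathcal U/\Lambda=o(1)$.

The mass of $\omega_W$ is bounded independently of $\mathcal X$. The measures obeying this bound that lie outside a given open neighbourhood of $\mathcal M$ form a compact set. By (4), each of them violates one of the limiting constraints just obtained. Finitely many $\chi$ therefore exclude them all. So, for typical data, $\omega_W$ lies in the neighbourhood with posterior probability at least $1-e^{-S}$.

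**(b)** The training statement follows from $\sigma^2|t_W-t|^2\le R=o(n)$, together with the bound $|t_W|\le|y|/\sigma^2$, valid for every $W$.

For test points, write

$$\bar a_c=\xi_c\eta(\rho_c)a^*+e(v_c^\circ)+a'_c .$$

By (A1), (A5) and the definition of $R$, we have $\sum_c|a_c'|^2\le2R+O_\prec(S)=o(n)$. The three terms contribute to the conditional mean $f_{\bar A,W}$ as follows.

- The first gives $f_W^{\rm sig}$, which tends to $g_{h^\circ}$ by (A4) and part (a).
- By (A3) with $W'=V^\circ$, the second has squared norm $\lesssim\Lambda^{-2}(\ell\|E\|_F^2+n\|E\|_{\rm op}^2)\prec\ell/n$. Here $E=E_r(V^\circ)$, and $\|E\|_F^2=t^{\mathsf T}K_{V^\circ}t\lesssim n$.
- The third has norm $\lesssim\|W\|_{\rm op}\,o(\sqrt n)/\Lambda=o(1)$.

The conditional variance is $\Lambda^{-2}\operatorname{tr}\big((I-B)(I_N\otimes\Gamma_W)\big)$. The identity contributes $\|W\|_F^2/(CS)\to1$. By (A3) and $\operatorname{rank}B\le n$, the matrix $B$ contributes $O\big((n\ell+Nn)/\Lambda^2\big)=o(1)$.

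For any fixed tolerance, the exceptional $W$ have posterior probability at most $e^{-S}$. The posterior moments of $\|f\|\lesssim\|A\|_F\|W\|_F/\Lambda$ are polynomial in $S$, by the density bound $e^{Ln}$ and $\|\bar A\|_F\le|y|/\sigma$. The exceptional $W$ are therefore negligible in both averages.

**(c)** We have $\sqrt{C/(NS)}\,\Sigma_W=WW^{\mathsf T}/\Lambda$ and $W=w^*\vec\xi^{\,\mathsf T}+V$. By part (a), $|\vec\xi|^2/\Lambda\to b$, while $\|V\|_{\rm op}^2=o(\Lambda)$.

**(d)** We may assume $F\ge0$. Since $|v_c|^2=\xi_c^2(1-\rho_c^2)/\rho_c^2$,

$$\sum_cF(\rho_c)|v_c|^2=\Lambda\int F(\rho)\,\frac{1-\rho^2}{\rho^2}\,d\omega_W=O(n).$$

Replacing $v_c$ by $v_c^\circ$ changes the square root of the left side by $O(\Delta)=o(\sqrt n)$. Finally, $|v_c^\circ|^2=(1+o(1))S$ uniformly in $c$, and $S/\Lambda=\sqrt{S/(CN)}$. ∎

## Appendix C: Proof of Theorem 2

The proof merges all aligned channels into one. This leaves the fit to the data nearly unchanged, and gains a factor exponential in $S$ for each channel that is freed.

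Let $J$ be the set of aligned channels, and work on the event of Proposition 8. By (B2) there is $c_0>0$ such that

$$U(w)\ge c_0|v|^2\ \text{ if }|\rho|\ge\rho_0,\qquad U(w)\ge c_0\xi^2\ \text{ if }\rho\le\rho_0. \tag{C1}$$

Hence $\sum_{c\in J}|v_c^\circ|^2\lesssim\mathcal U+\Delta^2$, which gives $|J|\prec\ell/S$.

From now on $C=O(S)$, so $\mathcal E\prec S$ and $|J|\prec1$. Call $w$ *admissible* if $|v|\prec\sqrt S$ and $-O_\prec(\sqrt S)\le\xi\le\sqrt{L_0n}$. By (C1), every $w_c$ with $c\in J$ is admissible.

### 1. Merging channels

Assume the hypotheses of part (b). By Theorem 1(a) and (C1),

$$\bar\xi^2:=\sum_{c\in J}\xi_c^2=(b+o(1))\Lambda.$$

We restrict to $\bar\xi^2\ge b\Lambda/2$; in particular, $J\neq\emptyset$. Define

$$\bar v=\bar\xi^{-1}\sum_{c\in J}\xi_cv_c,\qquad\bar w=\bar\xi w^*+\bar v.$$

Let $W'$ be obtained from $W$ by replacing all channels in $J$ with the single channel $\bar w$, keeping $\Lambda$ fixed. The vector $\bar w$ is admissible. The operation preserves both $\sum_c\xi_c^2$ and $\sum_c\xi_cv_c$.

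Every admissible $w$ satisfies

$$\mathrm{rem}(w)\prec\sqrt S,\qquad|\xi|\,\mathrm{rem}(w)\prec\sqrt{nS}\,\epsilon^{1/4}.$$

For $\xi\ge\sqrt S$ this is (A6). Otherwise $|w|\prec\sqrt S$, and it follows from (A5) and the bounds on the linear maps. Expanding the squares gives

$$\Lambda^{-2}\Phi(w)\Phi(w)^{\mathsf T}=\mathcal L_1(\xi^2,\xi v)+O_\prec(\epsilon^{5/4}), \tag{C2}$$

$$\Lambda^{-2}|\Phi(w)^{\mathsf T}t|^2=\mathcal L_2(\xi^2,\xi v)-U(w)+O_\prec(S\epsilon^{1/4}). \tag{C3}$$

Here $\mathcal L_1,\mathcal L_2$ are linear maps that depend only on the data, and the error in (C2) is in operator norm.

To check (C2), write $\Phi(w)$ as $\xi\Phi^{\rm lin}(w^*)+\Phi^{\rm lin}(v)$ plus a remainder. To check (C3), write its left side as

$$|\xi a^*+e(w)|^2-U(w)-2\xi(1-\eta(\rho))\,a^*\!\cdot e(w).$$

The last term is $O_\prec(\epsilon|w|^2(1-\rho))=O_\prec(\epsilon S)$. In the first term, write $\xi a^*+e(w)$ as $\xi(a^*+e^{\rm lin}(w^*))+e^{\rm lin}(v)$ plus a remainder.

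The linear terms are unchanged by merging. Thus $K_W-K_{W'}$ has norm $O_\prec(\epsilon^{5/4})$ and rank $O_\prec(S)$. It follows that $D(W)-D(W')=o(S)$ and

$$\sqrt{R(W')}\le\big(1+O_\prec(\epsilon^{5/4})\big)\sqrt{R(W)}+O_\prec(\sqrt S\,\epsilon^{1/4}).$$

Since $R(W)\prec S$, we get $R(W')\le R(W)+o(S)$. By (A2) and (C3),

$$\mathcal H(W)-\mathcal H(W')\ge\sum_{c\in J}U(w_c)-U(\bar w)-o(S). \tag{C4}$$

We next expand $U$. For standard Gaussians $z,z_\rho$ with correlation $\rho$,

$$(\rho\,\eta(\rho))'=\nu\,\mathbb E\,r'(z)\phi'(z_\rho).$$

The signs of $z$ and $z_\rho$ differ with probability $O(\sqrt{1-\rho})$. So $\eta'(\rho)=\kappa+O(\sqrt{1-\rho})$ near $\rho=1$, where $\kappa=\eta'(1)>0$. Therefore

$$U(w)=\kappa|v|^2+O(|v|^3/\xi)\qquad\text{for }\xi\ge|v|.$$

Let $J_1=\{c\in J:\xi_c\ge\sqrt{n\epsilon}\}$. Let $Y_1$ and $Y_2$ be the sums of $|v_c|^2$ over $J_1$ and over $J\setminus J_1$. The expansion applies to $\bar w$ and to the channels of $J_1$, with error $O_\prec(S\sqrt\epsilon)$.

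The other channels of $J$ have $|\xi_c|/\bar\xi\prec\sqrt\epsilon$, so Cauchy–Schwarz gives $|\bar v|^2\le Y_1+o(S)$. By (C1), the right side of (C4) is at least $\kappa(Y_1-|\bar v|^2)+c_0Y_2-o(S)$. We may take $c_0\le\kappa$, and conclude that

$$\mathcal H(W)\ge\mathcal H(W')+c_0\Big(\sum_{c\in J}|v_c|^2-|\bar v|^2\Big)-o(S). \tag{C5}$$

### 2. Counting

Let $Z_m=\int e^{-\mathcal H/2}\,dP_0$ for a network with $m$ channels and the same $\Lambda$. Adding a channel cannot increase $y^{\mathsf T}\tilde K^{-1}y$. So (A7) and Jensen's inequality give $Z_{m+1}\ge e^{-o(S)}Z_m$, uniformly in $m$.

Fix a set $J$ of size $j\ge2$, and condition on $(\xi_c)_{c\in J}$ under $P_0$. An orthogonal change of basis among these channels shows that $\bar v$ is standard Gaussian. It also shows that the bracket in (C5) is an independent chi-square variable with $(j-1)(S-1)$ degrees of freedom. On $[1,\sqrt{L_0n}]$, the density of $\bar\xi$ is at most $S^{Lj}$ times the standard normal density.

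By (C5), the configurations in our event with aligned set $J$ contribute to $Z_C$ at most

$$e^{o(S)}\,S^{Lj}\,(1+c_0)^{-(j-1)(S-1)/2}\,Z_{C-j+1}.$$

There are at most $C^j$ such sets. The posterior probability that our event occurs with $|J|\ge2$ is therefore at most

$$\sum_{j\ge2}\big(CS^Le^{o(S)}\big)^j\,(1+c_0)^{-(j-1)(S-1)/2}\to0.$$

The one aligned channel has $\xi_c^2=(b+o(1))\Lambda$ and $|v_c|\prec\sqrt S$, so $\rho_c\to1$. By (A1) and $R\prec S$, its mean readout is $\xi_ca^*+O_\prec(\sqrt S)$. The readout's covariance is at most $I_N$, so the same estimate holds for $a_c$ with probability tending to one. Hence $\|f_c-b\,g_{\psi_1}\|\to0$. This proves part (b).

In part (a), $U(w)\gtrsim\xi^2$ for every $w$, so all aligned channels have $|w_c|\prec\sqrt S$. Let $W'$ be obtained by deleting them. Then $\|K_W-K_{W'}\|_{\rm op}\prec\epsilon^2$, and (A1) gives

$$\Lambda^{-2}|\Phi(w_c)^{\mathsf T}t|^2=\xi_c^2-U(w_c)+O_\prec(\epsilon S).$$

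The argument for (C4), followed by (C1), now yields

$$\mathcal H(W)\ge\mathcal H(W')-\sum_{c\in J}\xi_c^2+c_0\sum_{c\in J}|v_c|^2-o(S).$$

Integrate over $|\xi_c|\le\sqrt{L_0n}$ and over $v_c$, for $c\in J$. A set $J$ of size $j$ contributes at most $e^{o(S)}S^{Lj}(1+c_0)^{-j(S-1)/2}Z_{C-j}$. The sum over all nonempty $J$ is $o(Z_C)$. ∎

## Appendix D: Solving the convex problem

For standard Gaussians with correlation $s$, we have $\mathbb E|z||z'|=\frac2\pi(\sqrt{1-s^2}+s\arcsin s)$. Hence

$$k(s)=\sum_j\phi_j^2s^{j-1}=p^2+\frac{2q^2}\pi\Big(\arcsin s-\frac{1-\sqrt{1-s^2}}s\Big).$$

Differentiating gives (5). The function $k_1=k-p^2$ is odd, and it is strictly increasing when $q>0$.

**Proof of Corollary 3.** Here $h=\psi_1$. The measure $m=(1-\alpha)\delta_1$ has $\eta=\min(\nu,1)\,k$, so it is optimal, and Theorem 1 applies. If $p,q>0$, then $|k|<1$ on $[-1,1)$ and $k'(1)>0$, so Theorem 2 applies. If $q=0$, the posterior is invariant under rotations of the channels. Then $\vec\xi/|\vec\xi|$ is uniform on the sphere, which gives the stated bound. ∎

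**Proof of Theorem 4.** For $m=0$ the certificate is $\nu k(\rho_*\rho)$, whose largest absolute value is $\nu/\nu_1$. With Theorem 2(a), this proves (i).

Now try $m=b\,\delta_{\bar\rho}$, with $\rho_*<\bar\rho\le1$ and $0<b<1$. Its certificate is

$$\eta(\rho)=\nu\big[p^2(1-b)+u(\rho)\big],\qquad u(\rho)=k_1(\rho_*\rho)-b\,k_1(\bar\rho\rho).$$

The function $u$ is odd, and $p^2(1-b)>0$. Suppose that

$$\eta(\bar\rho)=1,\qquad 0\le u(\rho)<u(\bar\rho)\ \text{ for }\rho\in[0,1]\setminus\{\bar\rho\}. \tag{D1}$$

Then $|\eta|<1$ away from $\bar\rho$. So $m$ is optimal, and $\mathcal M=\{b\,\delta_{\bar\rho}\}$.

By (5), $u'(\rho)$ has the sign of $T_{\bar\rho}(\rho)-b$, where

$$T_{\bar\rho}(\rho)=\frac{\rho_*\big(1+\sqrt{1-\bar\rho^2\rho^2}\big)}{\bar\rho\,\big(1+\sqrt{1-\rho_*^2\rho^2}\big)}<1.$$

This function is strictly decreasing on $[0,1]$, because

$$s\frac d{ds}\log\big(1+\sqrt{1-s^2}\big)=1-\frac1{\sqrt{1-s^2}} \tag{D2}$$

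is strictly decreasing in $s$.

*Part (ii).* Take $\bar\rho=1$ and $0<b\le T_1(1)=\rho_*/(1+\sqrt{1-\rho_*^2})$. Then $u$ is strictly increasing, so

$$k(\rho_*)-b=p^2(1-b)+u(1)>0.$$

In particular, $\nu_1<\nu_2<\infty$. For $\nu_1<\nu<\nu_2$, the value $b=k(\rho_*)-1/\nu$ lies in $(0,T_1(1))$. It satisfies (D1) and $\eta'(1)>0$, so Theorem 2(b) applies.

*Part (iii).* Take $b=T_{\bar\rho}(\bar\rho)$, which is the first equation of (6). Then $u$ increases on $[0,\bar\rho]$ and decreases on $[\bar\rho,1]$.

The second equation of (6) says that $\eta(\bar\rho)=1$. Its right side is continuous in $\bar\rho$, equals $0$ at $\rho_*$, is positive on $(\rho_*,1]$, and equals $1/\nu_2$ at $1$. So a solution exists for each $\nu>\nu_2$, and $(b,\bar\rho)\to(1,\rho_*)$ as $\nu\to\infty$.

For (D1) it remains to show that $u(1)\ge0$. This is equivalent to $G(\rho_*)\ge G(\bar\rho)$, where

$$G(s)=\frac{k_1(s)}s\big(1+\sqrt{1-\bar\rho^2s^2}\big).$$

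By (5), $k_1(s)\ge q^2s/\pi$. Together with (D2), this gives, for $\rho_*\le s\le\bar\rho$,

$$s\frac d{ds}\log G(s)=\frac{s\,k'(s)}{k_1(s)}-\frac1{\sqrt{1-\bar\rho^2s^2}}\le\frac2{1+\sqrt{1-s^2}}-\frac1{\sqrt{1-s^4}}.$$

Put $\theta=\sqrt{1-s^2}\le3/5$. The right side is nonpositive exactly when $2\theta\sqrt{2-\theta^2}-\theta\le1$. The left side of this inequality increases on $[0,3/5]$ and is less than $0.94$ at $3/5$. Hence $G$ decreases, and (D1) holds.

The solution of (6) is unique because $\eta$ is unique. Finally, $\rho_0<\bar\rho$, so the indicator of $\{|\rho|\ge\rho_0\}$ lies between two continuous functions that vanish near $0$ and equal $1$ at $\bar\rho$. Theorem 1(a) and (d), applied to these two functions, give the number of aligned channels. ∎
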